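# ON THE EXISTENCE OF A BEST CONVEX DISCREPANCY FUNCTION IN MULTIVARIATE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* In univariate linear regression, one convex discrepancy function has the smallest asymptotic variance among all convex ones, even if the errors are not log-concave. We ask whether this remains true for a response of dimension $p\ge2$. The error density is assumed known, positive and continuously differentiable, with finite Fisher information. In the Gauss-Markoff model, a convex function with smallest asymptotic covariance matrix exists, even in a limiting sense, if and only if the density is log-concave. A convex function minimizing the generalized variance for all matrix designs exists if and only if the density is an integrable log-concave function, possibly lowered on its set of maxima. We also find the exact variance bound for each linear combination of the regression equations. If the error components are independent, a single convex function can bring $p-1$ of the $p$ equations arbitrarily close to full efficiency.

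*Key words and phrases:* Asymptotic efficiency, convex discrepancy function, generalized variance, isotonic regression, log-concavity, M-estimation, multivariate linear model.

## 1. Introduction

Let the $p$-vectors $Y_i$ follow the model

$$Y_i=X_i'\beta+E_i,\qquad i=1,\dots,n, \tag{1.1}$$

with known $m\times p$ matrices $X_i$ and iid errors $E_i$. An important special case is the Gauss-Markoff model

$$Y_i=\Theta z_i+E_i,\qquad i=1,\dots,n, \tag{1.2}$$

whose $p$ equations share the regressors $z_i$. Given a convex function $\rho$ on $R^p$ with subgradient $\psi$, an M-estimate $\hat\beta$ minimizes $\sum\rho(Y_i-X_i'\beta)$. Bai, Rao and Wu (1992) proved under weak conditions that $\hat\beta$ is asymptotically normal with covariance matrix

$$K^{-1}TK^{-1},\qquad K=\sum X_iAX_i',\quad T=\sum X_iBX_i'. \tag{1.3}$$

Here $B$ is the covariance matrix of $\psi(E_1)$, and $A$ is the derivative of $\mathrm E\psi(E_1+C)$ at $C=0$. For the model (1.2), the matrix (1.3) becomes

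$$V(\rho)\otimes\Big(\sum z_iz_i'\Big)^{-1},\qquad V(\rho)=A^{-1}BA^{-1}. \tag{1.4}$$

Their theory admits general convex functions of $p$ variables, where Koenker and Portnoy (1990) had used additive ones. It is then natural to ask whether one of these functions is best for a given error distribution.

For a log-concave density the negative log-likelihood is convex and attains the information bound. For $p=1$, Feng, Kao, Xu and Samworth (2024) showed that a best convex function exists for other densities as well. Its derivative is the monotone projection of the score, and for Cauchy errors its efficiency is about $0.878$. We know of no corresponding result for $p\ge2$.

We show, for positive $C^1$ densities with finite information, that this univariate phenomenon does not extend. When $p\ge2$ and the density is not log-concave, the closure of the set of matrices $V(\rho)$ has no smallest element. We also determine the infimum of $c'V(\rho)c$ for each vector $c$, and all densities for which one $\rho$ minimizes the determinant of (1.3) for every design.

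The following notations are used.

- $f$ is the error density, $s=-\nabla\log f$, and $J=\mathrm Ess'$.
- Functions under $\mathrm E$ are evaluated at $E_1$, and $L^2$ means $L^2(f\,dx)$.
- $a(\varphi)=\mathrm E(\varphi s)$ for $\varphi\in L^2$. This equals $\mathrm E\nabla\varphi$ if $\varphi$ is bounded and Lipschitz.
- $\partial_u$ is the derivative in the direction $u$, in the sense of distributions where necessary.
- $e_1,\dots,e_p$ is the standard basis, and symmetric matrices are ordered by nonnegative definiteness.

The theorems are stated in Section 2 and proved in Section 3. Section 4 shows that, for independent components, the best additive function cannot be uniformly improved. Section 5 contains examples.

## 2. Statements of Main Theorems and Assumptions

We assume throughout:

(F$_1$). $f$ is positive and continuously differentiable on $R^p$.

(F$_2$). $\mathrm E|s|^2<\infty$.

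These imply $\mathrm Es=0$ and $J>0$. No symmetry or moment condition is imposed on $E_1$.

Let $\mathcal R$ be the class of convex functions $\rho:R^p\to R$ for which $\mathrm E\psi=0$ and $B=\mathrm E\psi\psi'$ is finite and positive definite. For $\rho\in\mathcal R$ put $A=\mathrm E\psi s'$, and define $K$, $T$ and $V(\rho)$ by (1.3) and (1.4).

The conditions (M$_1$)–(M$_5$) of Bai, Rao and Wu are the following:

1. $\rho$ is convex.
2. $\psi$ is almost surely continuous at $E_1$.
3. $\mathrm E\psi(E_1+C)=AC+o(|C|)$ with $A>0$.
4. $\mathrm E|\psi(E_1+C)-\psi(E_1)|^2\to0$ as $C\to0$.
5. $B$ is finite and positive definite.

Under these conditions, their Theorem 2.4 gives $T^{-1/2}K(\hat\beta-\beta)\to N(0,I_m)$ in distribution when $\max_i\operatorname{tr}X_i'(\sum_jX_jX_j')^{-1}X_i\to0$. By Lemma 2 below, $\mathcal R$ contains every $\rho$ satisfying (M$_1$)–(M$_5$), and every Lipschitz member of $\mathcal R$ satisfies them. Our negative results use only Lipschitz competitors, so they hold for either class.

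The closest earlier result is Theorem 2 of Feng, Kao, Xu and Samworth (2024). For $p=1$, under our assumptions, it gives

$$\min_{\rho\in\mathcal R}V(\rho)=1/\mathrm E(s^*)^2, \tag{2.1}$$

where $s^*$ is the $L^2$ projection of $s$ on the nondecreasing functions. These authors need less regularity than we do, and they also estimate $s^*$ from the data. We take $f$ as known and compare only asymptotic covariance matrices.

For $u\ne0$, let $\mathcal M_u$ be the set of $\varphi\in L^2$ with $\partial_u\varphi\ge0$. Equivalently, $\varphi$ has a version that is nondecreasing along almost every line in the direction $u$. This set is a closed convex cone, and we write $P_u$ for the projection on it. Put $\mathcal M=\bigcup_{u\neq0}\mathcal M_u$.

**Theorem 2.1.** *Assume* (F$_1$), (F$_2$) *and $p\ge2$. For $j=1,\dots,p-1$, let $\varphi_j\in L^2$ depend only on $x_1,\dots,x_j$ and satisfy $a(\varphi_j)=e_j$. Then there are Lipschitz $\rho_k\in\mathcal R$ such that the leading $(p-1)\times(p-1)$ block of $V(\rho_k)$ tends to the covariance matrix of $(\varphi_1,\dots,\varphi_{p-1})$. In particular, if the components of $E_1$ are independent, this block can be made to tend to the corresponding block of $J^{-1}$.*

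No monotonicity is required of the $\varphi_j$.

**Theorem 2.2.** *Assume* (F$_1$) *and* (F$_2$). *For every $c\ne0$,*

$$\begin{aligned}\inf_{\rho\in\mathcal R}c'V(\rho)c&=\min\{\mathrm E\varphi^2:\varphi\in\mathcal M,\ a(\varphi)=c\}\\&=\min_{|u|=1}\ \sup_{b\in R^p}\big\{2b'c-\mathrm E[P_u(b's)]^2\big\}.\end{aligned} \tag{2.2}$$

*The infimum is unchanged if $\rho$ is required to be Lipschitz.*

Our main result says when the bounds (2.2) can be approached simultaneously.

**Theorem 2.3.** *Assume* (F$_1$), (F$_2$) *and $p\ge2$. The following are equivalent.*

(a) *$f$ is log-concave.*

(b) *Some $\rho_0\in\mathcal R$ satisfies $V(\rho_0)\le V(\rho)$ for all $\rho\in\mathcal R$.*

(c) *There are $\rho_k\in\mathcal R$ with $V(\rho_k)\to V_0$, where $V_0\le V(\rho)$ for all Lipschitz $\rho\in\mathcal R$.*

The generalized variance is a weaker criterion, and it admits one further family of densities.

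**Theorem 2.4.** *Assume* (F$_1$), (F$_2$) *and $p\ge2$, and let $\rho_0\in\mathcal R$. The following are equivalent.*

(a) *$\rho_0$ minimizes $\det(K^{-1}TK^{-1})$ over $\mathcal R$ for every design in* (1.1) *with $\sum X_iX_i'$ nonsingular.*

(b) *For every $u\neq0$, in the design with $m=1$ and $X_i=u'$, no Lipschitz $\rho\in\mathcal R$ gives a smaller variance than $\rho_0$.*

(c) *For some constants $\kappa,C>0$ we have $f\le Ce^{-\kappa\rho_0}$, with equality outside the set where $\rho_0$ is minimal.*

**Note 1.** Suppose that $g\ge f$ is integrable and log-concave, and that $g=f$ outside the set where $g$ is maximal. Then $\rho_0=-\log g$ belongs to $\mathcal R$, since its gradient satisfies $f\psi_0=-\nabla g$ and $|\psi_0|\le|s|$ almost everywhere. Conversely, the function $Ce^{-\kappa\rho_0}$ in (c) is integrable, as the proof shows. Thus Theorem 2.4 describes exactly the densities for which a common optimum exists.

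**Note 2.** The optimal functions in Theorems 2.3 and 2.4 are covered by the limit theorem of Bai, Rao and Wu whenever they satisfy (M$_4$). The functions constructed for Theorem 2.1 become ill-conditioned as $k$ increases, and the variance in the last equation is not controlled. We make no claim about their behavior in finite samples.

## 3. Proofs of the Main Theorems

We begin with three lemmas. The first two are standard in substance.

**Lemma 1.** *Let $\varphi\in\mathcal M_u$. Let $h$ be locally Lipschitz and tend to zero at both ends of almost every line parallel to $u$, and let $\partial_uh$ and $\varphi\,\partial_uh$ be Lebesgue integrable. If $h\ge0$, or if $\partial_u\varphi$ has compact support, then*

$$-\int\varphi\,\partial_uh\,dx=\int h\,d(\partial_u\varphi). \tag{3.1}$$

*In particular $u'a(\varphi)=\int f\,d(\partial_u\varphi)\ge0$, with equality only if $\varphi$ is constant along $u$.*

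**Proof.** On almost every line, $\int dh=0$ and $\int|\varphi(t)-\varphi(0)|\,|dh(t)|<\infty$. Write $\varphi(t)-\varphi(0)$ as an integral of $d\varphi$. Fubini's theorem then gives $-\int\varphi\,dh=\int h\,d\varphi$, and we integrate over the lines. The choice $h=f$ is allowed because $f$ and $\nabla f=-fs$ are integrable.

**Lemma 2.** *For $\rho\in\mathcal R$, the matrix $A$ is symmetric and positive definite, and*

$$V(\rho)-J^{-1}=\mathrm E(A^{-1}\psi-J^{-1}s)(A^{-1}\psi-J^{-1}s)'. \tag{3.2}$$

*A function satisfying* (M$_1$)–(M$_5$) *belongs to $\mathcal R$, with the same $A$. A member of $\mathcal R$ satisfying* (M$_4$), *in particular a Lipschitz member, satisfies* (M$_1$)–(M$_5$).

**Proof.** Let $\zeta$ be a test function equal to one near the origin. The integral $\int\psi_i\,\partial_j[f(x)\zeta(x/N)]\,dx$ is symmetric in $i,j$, and it tends to $-A_{ij}$ as $N\to\infty$. So $A$ is symmetric.

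Since $u'\psi\in\mathcal M_u$, Lemma 1 gives $u'Au\ge0$. Equality would make $\rho$ affine on all lines parallel to $u$, with a common slope by convexity. This slope would be $\mathrm Eu'\psi=0$, contrary to $B>0$. Formula (3.2) follows by expansion.

Put $q=\sqrt f$ and $q_C(x)=q(x-C)$. By (F$_2$), $q_C-q=\frac12(C's)q+o(|C|)$ in $L^2(dx)$. Under (M$_4$) and (M$_5$), $\psi q_C$ is bounded in $L^2(dx)$ as $C\to0$. It converges pointwise, hence weakly, to $\psi q$. Therefore

$$\mathrm E\psi(E_1+C)-\mathrm E\psi(E_1)=\int\psi\,(q_C+q)(q_C-q)\,dx=(\mathrm E\psi s')C+o(|C|).$$

The remaining assertions follow, because $\psi$ is continuous almost everywhere.

The next lemma borrows the use of widely separated scales from Carlier, Galichon and Santambrogio (2010), who obtained Knothe's triangular transport as a limit of optimal transports.

**Lemma 3.** *Let $t=\Gamma x$ with $\Gamma$ nonsingular. For $j=1,\dots,p$, let $\Phi_j\in L^2$ depend only on $t_1,\dots,t_j$ and be nondecreasing in $t_j$. Then there are Lipschitz $\rho_k\in\mathcal R$ and positive diagonal matrices $D_k$ with*

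$$D_k\nabla_t\rho_k\to\Phi-\mathrm E\Phi\quad\text{in }L^2. \tag{3.3}$$

*If $\mathrm E\Phi s'$ is nonsingular, then also*

$$A_k^{-1}\psi_k\to(\mathrm E\Phi s')^{-1}(\Phi-\mathrm E\Phi)\quad\text{in }L^2. \tag{3.4}$$

**Proof.** Partial derivatives here refer to $t$. By truncating, mollifying and adding a small multiple of $\arctan t_j$, we may assume that $\Phi_j$ is smooth and bounded, with $\partial_j\Phi_j>0$. Put

$$R_\varepsilon(t)=\sum_{j=1}^p\varepsilon^{2j}\int_0^{t_j}\Phi_j(t_1,\dots,t_{j-1},v)\,dv.$$

Fix a closed ball $U$. As $\varepsilon\to0$, uniformly on $U$,

$$\varepsilon^{-2j}\partial_jR_\varepsilon\to\Phi_j,\qquad \varepsilon^{-i-j}\partial_i\partial_jR_\varepsilon\to\delta_{ij}\,\partial_j\Phi_j.$$

Hence $R_\varepsilon$ is strictly convex on $U$ for small $\varepsilon$. Let $\rho$ be the supremum of its tangent planes at points of $U$. Then $\rho$ is convex, it equals $R_\varepsilon$ on $U$, and

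$$|\partial_j\rho|\le\varepsilon^{2j}(\sup|\Phi_j|+1)$$

almost everywhere on $R^p$. Taking first $U$ large and then $\varepsilon$ small makes $\varepsilon^{-2j}\partial_j\rho$ arbitrarily close to $\Phi_j$ in $L^2$.

Subtract a linear function to obtain $\mathrm E\psi=0$. Strict convexity on $U$ gives $B>0$, which proves (3.3). Finally, $(\mathrm E\psi s')^{-1}\psi$ is unchanged when $\psi$ is multiplied by a nonsingular matrix, so (3.3) implies (3.4).

### 3.1. Proof of Theorem 2.1

The construction lets each coordinate carry a one-step correction, in the sense of Bickel (1975), for the coordinate before it. For small $\delta>0$, define $t$ by

$$x_p=t_p,\qquad x_j=t_j+\delta t_{j+1}\quad(j<p). \tag{3.1.1}$$

Put $\gamma_i=\arctan(t_i)/\mathrm E(1+t_i^2)^{-1}$. Then $\mathrm E\nabla_t\gamma_i=e_i$, and the $\gamma_i$ stay uniformly bounded as $\delta\to0$.

Choose $\chi_j\in C_c^\infty(R^j)$ close to $\varphi_j$ in $L^2$. Then $a(\chi_j)$ is close to $e_j$. Since $t\to x$ as $\delta\to0$, for small $\delta$ the function $\chi_j(t_1,\dots,t_j)$ is still close to $\varphi_j$, and its expected $t$-gradient is close to $e_j$. The last $p-j$ coordinates of this gradient vanish. By adding a small combination of $\gamma_1,\dots,\gamma_j$, we therefore obtain bounded Lipschitz functions $\tilde\varphi_j(t_1,\dots,t_j)$, as close to $\varphi_j$ in $L^2$ as we wish, with $\mathrm E\nabla_t\tilde\varphi_j=e_j$ exactly.

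Now take

$$\Phi_1=\gamma_1,\qquad\Phi_{j+1}=\tilde\varphi_j+\delta\gamma_{j+1}\quad(j<p).$$

This system satisfies the hypotheses of Lemma 3. Its expected Jacobian in $t$ is triangular with diagonal $1,\delta,\dots,\delta$, so $\mathrm E\Phi s'$ is nonsingular. By (3.1.1),

$$\mathrm E\nabla_t\Phi_{j+1}=e_j+\delta e_{j+1}=\nabla_tx_j,$$

and hence $a(\Phi_{j+1})=\mathrm E\nabla_x\Phi_{j+1}=e_j$. Thus row $j+1$ of $\mathrm E\Phi s'$ is $e_j'$, and component $j$ of the limit in (3.4) is $\Phi_{j+1}-\mathrm E\Phi_{j+1}$. This can be made arbitrarily close to $\varphi_j-\mathrm E\varphi_j$, which proves the first assertion.

For independent components, $J$ is diagonal and $s_j$ depends only on $x_j$. Take $\varphi_j=s_j/J_{jj}$.

### 3.2. Proof of Theorem 2.2

Let $\rho\in\mathcal R$ and $u=A^{-1}c$. Then $\varphi=u'\psi$ lies in $\mathcal M_u$, with $a(\varphi)=c$ and $\mathrm E\varphi^2=c'V(\rho)c$.

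Conversely, let $\varphi\in\mathcal M_u$ and $a(\varphi)=c$. We construct Lipschitz $\rho_k\in\mathcal R$ with

$$c'V(\rho_k)c\to\operatorname{Var}\varphi\le\mathrm E\varphi^2. \tag{3.2.1}$$

By Lemma 1, $u'c\ge0$.

Suppose first that $u'c>0$. Choose a basis $u_1,\dots,u_p$ with $u_p=u$, and write $x=\sum t_ju_j$. Take $\Phi_j=\arctan t_j$ for $j<p$, and $\Phi_p=\varphi$. The matrix with entries $u_i'a(\Phi_j)$ is triangular with positive diagonal. So $\mathrm E\Phi s'$ is nonsingular, and its last row is $c'$. By (3.4), $c'A_k^{-1}\psi_k\to\varphi-\mathrm E\varphi$, which gives (3.2.1).

Suppose next that $u'c=0$. Then $p\ge2$ and $\varphi$ is constant along $u$. Choose coordinates $y=\Gamma x$ in which $y_1,\dots,y_{p-1}$ are constant along $u$ and $y_{p-1}=c'x$. This change replaces $V$ by $\Gamma V\Gamma'$ and $a(\varphi)$ by $e_{p-1}$. Theorem 2.1 now gives (3.2.1), with $\varphi_{p-1}=\varphi$ and with multiples of $\arctan y_j$ as the other $\varphi_j$.

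To see that the first minimum in (2.2) is attained, take a minimizing sequence $\varphi_k\in\mathcal M_{u_k}$ with $|u_k|=1$. Along a subsequence, $u_k\to u$ and $\varphi_k\to\varphi$ weakly in $L^2$. Then $a(\varphi)=c$ and $\mathrm E\varphi^2\le\liminf\mathrm E\varphi_k^2$. By (F$_1$), the inequalities $\int\varphi_k\,\partial_{u_k}\zeta\,dx\le0$ for test functions $\zeta\ge0$ pass to the limit, so $\varphi\in\mathcal M_u$.

Finally, put $v_u(c)=\inf\{\mathrm E\varphi^2:\varphi\in\mathcal M_u,\ a(\varphi)=c\}$. This function is proper and convex, and the same compactness argument shows that it is lower semicontinuous. Also,

$$\sup_c\{2b'c-v_u(c)\}=\sup_{\varphi\in\mathcal M_u}\mathrm E(2\varphi\,b's-\varphi^2)=\mathrm E[P_u(b's)]^2.$$

A closed proper convex function equals its second conjugate (Rockafellar (1970, Theorem 12.2)). This gives the second equality in (2.2).

### 3.3. Proof of Theorem 2.3

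If (a) holds, then $\rho_0=-\log f$ has $V(\rho_0)=J^{-1}$, and (b) follows from (3.2). Clearly (b) implies (c).

Assume (c), so that $V_0\ge J^{-1}>0$. Define a continuous symmetric form on $L^2$ by

$$Q(\chi,\omega)=\mathrm E\chi\omega-a(\chi)'V_0\,a(\omega),\qquad Q(\chi)=Q(\chi,\chi).$$

Theorem 2.2 gives

$$Q(\chi)\ge0\quad\text{for all }\chi\in\mathcal M. \tag{3.3.1}$$

*Step 1. A limiting convex function.* Along a subsequence, $A_k^{-1}\psi_k$ converges weakly in $L^2$ to some $\phi$, and $A_k/\operatorname{tr}A_k\to\bar A$. The matrix $\bar A$ is nonzero and nonnegative definite, but it may be singular. We have $\mathrm E\phi s'=I$ and $\mathrm E\phi\phi'\le V_0$.

The field $\bar\psi=\bar A\phi$ is the weak limit of $\psi_k/\operatorname{tr}A_k$. Its distributional Jacobian is therefore symmetric and nonnegative definite, so $\bar\psi$ is the gradient of a finite convex function $\bar\rho$. For each $v\neq0$,

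$$Q(v'\bar\psi)=v'\bar A(\mathrm E\phi\phi'-V_0)\bar Av\le0,$$

while $v'\bar\psi\in\mathcal M_v$. Put $r=\bar\psi-\bar AV_0s$. By (3.3.1) and the identity $a(v'\bar\psi)=\bar Av$,

$$Q(v'\bar\psi)=0,\qquad Q(\chi,v'\bar\psi)=v'\mathrm E(\chi r)\quad(\chi\in L^2). \tag{3.3.2}$$

*Step 2. The field $r$ vanishes.* Fix $u\ne0$, and let $\pi$ be the orthogonal projection on $u^\perp$. Put $\tau(x)=(\pi x,u'\bar\psi(x))$, and let $\mathcal H_u$ be the linear space of square integrable functions of $\tau$.

We claim that $Q\ge0$ on $\mathcal H_u$. Let $\chi=G(\tau)$ with $G$ bounded and Lipschitz. For small $\eta>0$, both maps $w\mapsto w\pm\eta G(z,w)$ are nondecreasing for every $z$. Hence $u'\bar\psi\pm\eta\chi\in\mathcal M_u$, and by (3.3.1) and (3.3.2),

$$0\le Q(u'\bar\psi+\eta\chi)+Q(u'\bar\psi-\eta\chi)=2\eta^2Q(\chi).$$

Such functions $\chi$ are dense in $\mathcal H_u$, which proves the claim.

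Next, *every* component of $\bar\psi$ belongs to $\mathcal H_u$. Indeed, let $x,y$ be points of differentiability of $\bar\rho$ with $\tau(x)=\tau(y)$. Then $\bar\rho$ is affine on the segment joining them. The tangent plane at $x$ therefore supports $\bar\rho$ at $y$ also, and $\bar\psi(x)=\bar\psi(y)$. (This known property of gradients is called paramonotonicity; see Iusem (1998).) On a compact set of differentiability points, $\tau$ and $\bar\psi$ are continuous, so $\bar\psi$ is a continuous function of $\tau$ there. An increasing sequence of such sets covers almost all of $R^p$. Thus $\bar\psi$ is almost everywhere a Borel function of $\tau$.

Apply the Cauchy-Schwarz inequality to $Q$ on $\mathcal H_u$. By (3.3.2), $\mathrm E(\chi r)=0$ for all $\chi\in\mathcal H_u$. This includes $\cos\xi'x$ and $\sin\xi'x$ whenever $\xi\perp u$. *Since $p\ge2$, every $\xi$ is orthogonal to some $u\ne0$.* So the Fourier transform of the integrable field $fr$ vanishes, and

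$$\bar\psi=\bar AV_0s. \tag{3.3.3}$$

*Step 3. $V_0=J^{-1}$.* The quadratic form $b\mapsto Q(b's)=b'(J-JV_0J)b$ is nonpositive definite. Let $\mathcal N$ be its null space. By (3.3.2) and (3.3.3), $\mathcal N$ contains the range of $V_0\bar A$.

Fix $v$ with $b=V_0\bar Av\ne0$, and let $\bar Aw=0$. Then $w'\bar\psi=0$. Since $s$ and $\bar\psi$ are both gradients,

$$\partial_b(w's)=\partial_w(b's)=\partial_w(v'\bar\psi)=\partial_v(w'\bar\psi)=0.$$

Hence $w's\in\mathcal M_b$, and (3.3.1) gives $w\in\mathcal N$. As $V_0>0$, the kernel of $\bar A$ and the range of $V_0\bar A$ are complementary subspaces. So $\mathcal N=R^p$ and $V_0=J^{-1}$.

*Step 4. Log-concavity.* By (3.2), $A_k^{-1}\psi_k\to J^{-1}s$ in $L^2$, hence locally in $L^1(dx)$. Let $\zeta\ge0$ be a mollifier and put $\ell=(-\log f)*\zeta$. For every $x$,

$$A_k^{-1}\nabla^2(\rho_k*\zeta)(x)\to J^{-1}\nabla^2\ell(x).$$

Each matrix on the left is the product of a positive definite and a nonnegative definite matrix, so its eigenvalues are real and nonnegative. The same holds for the limit, which is similar to $J^{-1/2}\nabla^2\ell(x)J^{-1/2}$. Thus $\ell$ is convex. Shrinking the mollifier shows that $-\log f$ is convex, and the theorem is proved.

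### 3.4. Proof of Theorem 2.4

A subscript $0$ refers to $\rho_0$. It is clear that (a) implies (b).

*(b) implies (c).* In the design of (b), the variance is $u'Bu/[n(u'Au)^2]$. If $\varphi\in\mathcal M_u$, then by (3.3) the function $\varphi-\mathrm E\varphi$ is an $L^2$ limit of positive multiples of $\partial_u\rho_k$, with Lipschitz $\rho_k\in\mathcal R$. Hence

$$[u'a(\varphi)]^2\le\frac{(u'A_0u)^2}{u'B_0u}\,\mathrm E\varphi^2,$$

with equality at $\varphi=u'\psi_0$. Apply this to $u'\psi_0+\eta\varphi$ and let $\eta\downarrow0$. With $\kappa(u)=u'A_0u/u'B_0u$, we get

$$\mathrm E\big[\varphi\,(\kappa(u)u'\psi_0-u's)\big]\ge0\quad(\varphi\in\mathcal M_u), \tag{3.4.1}$$

again with equality at $\varphi=u'\psi_0$.

Take $\varphi=\pm\cos\xi'x$ and $\varphi=\pm\sin\xi'x$ with $\xi\perp u$. For these functions $u'a(\varphi)=0$. So the Fourier transform of $f\psi_0$ at $\xi$ is orthogonal to every $u\perp\xi$, which means that $f\psi_0$ has zero curl. (This is the usual argument for the ray transform of a vector field; see Sharafutdinov (1994).) Therefore

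$$f\psi_0=-\nabla g \tag{3.4.2}$$

for some locally Lipschitz $g$.

For $p\ge2$, a locally integrable function with integrable gradient differs by a constant from a member of $L^{p/(p-1)}(dx)$ (Ambrosio, Fusco and Pallara (2000, Theorem 3.47)). We choose $g$ in this space. It then tends to zero at both ends of almost every line in any given direction.

Put $h_u=\kappa(u)g-f$. The left side of (3.4.1) equals $-\int\varphi\,\partial_uh_u\,dx$. Taking for $\varphi$ a primitive along $u$ of a nonnegative test function, Lemma 1 gives $h_u\ge0$. Taking $\varphi=u'\psi_0$, it gives

$$h_u=0\quad\text{on the support }S_u\text{ of the measure }\partial_u^2\rho_0. \tag{3.4.3}$$

Since $\rho_0$ is not affine, some point $x_0$ belongs to some $S_u$. The set $\{u:x_0\notin S_u\}$ is a proper linear subspace, because $\partial_{u+v}^2\rho_0\le2\partial_u^2\rho_0+2\partial_v^2\rho_0$. Outside this subspace, (3.4.3) gives $\kappa(u)=f(x_0)/g(x_0)$. By continuity, $\kappa(u)$ is a constant $\kappa$. Replacing $\rho_0$ by $\kappa\rho_0$, we may assume $\kappa=1$.

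Now $g\ge f$. By (3.4.3), the Hessian of $\rho_0$ vanishes on the open set $O=\{g>f\}$. On each component $O_1$ of $O$, therefore, $\psi_0$ equals a constant $w$.

Suppose $w\ne0$, and take $v\ne0$ with $v\perp w$. By (3.4.2), on $O_1$,

$$\partial_vg=0,\qquad|w|^2\partial_vf=-\partial_w\partial_vg=0.$$

Thus $g-f$ keeps a constant positive value along any segment in $O_1$ parallel to $v$. As $g-f=0$ on the boundary of $O_1$, the line containing such a segment never leaves $O_1$. So $O_1$ is an open union of parallel lines, on each of which $f$ is a positive constant. This contradicts the integrability of $f$.

Hence $\psi_0=0$ on $O$, and $\rho_0$ is minimal there. Since $f=g$ outside $O$, (3.4.2) becomes $\nabla g=-g\psi_0$. Thus $ge^{\rho_0}$ is constant, which proves (c).

*(c) implies (a).* Rescale $\rho_0$ so that $\kappa=1$, and put $g=Ce^{-\rho_0}$. If $\rho_0$ were nonincreasing in some direction $v$, then $v'\psi_0\le0$ and $\mathrm E\psi_0=0$ would contradict $B_0>0$. So $\rho_0$ grows at least linearly, and $g$ is integrable and vanishes at infinity.

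Almost everywhere, $\psi_0=0$ where $\rho_0$ is minimal and $\psi_0=s$ elsewhere. Consequently $A_0=B_0$, and (3.4.2) holds.

Let $\rho\in\mathcal R$ and $G=\mathrm E\psi\psi_0'$. By Lemma 1,

$$u'Gu=\int g\,d(\partial_u^2\rho)\ge\int f\,d(\partial_u^2\rho)=u'Au.$$

With $K_G=\sum X_iGX_i'$, it follows that $y'K^{-1/2}K_GK^{-1/2}y\ge|y|^2$ for all $y$. All singular values of $K^{-1/2}K_GK^{-1/2}$ are thus at least one, and $|\det K_G|\ge\det K$.

The vectors $\sum X_i\psi(E_i)$ and $\sum X_i\psi_0(E_i)$ have covariance matrices $T$ and $T_0$, and cross-covariance $K_G$. Hence $K_GT_0^{-1}K_G'\le T$. Since $K_0=T_0$,

$$\det(K^{-1}TK^{-1})\ge\frac1{\det T_0}=\det(K_0^{-1}T_0K_0^{-1}).$$

This proves (a).

## 4. Further Discussion on Independent Components

Suppose that the components of $E_1$ are independent. Let $s_j^*$ be the projection of $s_j$ on the nondecreasing functions of $x_j$, and put $i_j=\mathrm E(s_j^*)^2$. Using the univariate optimum (2.1) in each equation amounts to using an additive function $\rho_*$, with

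$$V(\rho_*)=\operatorname{diag}(1/i_1,\dots,1/i_p).$$

Theorem 2.1 shows that any loss of efficiency of $\rho_*$ can be almost removed from $p-1$ of the equations. The next result shows that a gain in one direction must always be paid for in another.

**Theorem 4.1.** *Assume* (F$_1$), (F$_2$) *and independent components. If $\rho\in\mathcal R$ and $V(\rho)\le V(\rho_*)$, then $V(\rho)=V(\rho_*)$.*

**Proof.** Rescale the coordinates so that every $i_j=1$. The $s_j^*$ are independent with mean zero, so $\mathrm Es^*s^{*\prime}=I$. For fixed values of the other coordinates, $\psi_j$ is nondecreasing in $x_j$. The projection inequality and Fubini's theorem therefore give $\mathrm E\psi_js_j\le\mathrm E\psi_js_j^*$. Hence

$$\operatorname{tr}A\le\mathrm E(A^{-1/2}\psi)'(A^{1/2}s^*)\le[\operatorname{tr}AV(\rho)]^{1/2}[\operatorname{tr}A]^{1/2}.$$

Thus $\operatorname{tr}A(I-V(\rho))\le0$. Since $A>0$ and $I-V(\rho)\ge0$, we get $V(\rho)=I$.

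## 5. Some Examples

### 5.1. Two independent Cauchy errors

Here $J^{-1}=2I$. Let $v(c)$ denote the bound (2.2). Theorem 2.1 gives $v(e_1)=v(e_2)=2$, whereas the best convex function for a single equation gives about $2/0.878$.

For $c=(1,\pm1)'$, the equality $v(c)=4$ would force the minimizer in (2.2) to be $c'J^{-1}s=2(s_1\pm s_2)$. This function is monotone in no direction, because the derivative of the Cauchy score takes both signs. Hence

$$v(e_1+e_2)+v(e_1-e_2)>2v(e_1)+2v(e_2).$$

The exact bound is therefore not a quadratic form in $c$.

### 5.2. A density with a central depression

Let $p\ge2$ and $f\propto\exp\{-(|x|^2-1)^2\}$. The function $\rho_0=[\max(|x|^2-1,0)]^2$ satisfies (c) of Theorem 2.4, so it minimizes the generalized variance for every design. However, $f$ is not log-concave. By Theorem 2.3, some Lipschitz $\rho$ has $c'V(\rho)c<c'V(\rho_0)c$ for some $c$.

### 5.3. Spherical $t$ errors

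Let $f\propto(\nu+|x|^2)^{-(\nu+p)/2}$, with $\nu>0$ fixed and $p\to\infty$. The information bound is $J^{-1}=[1+2/(\nu+p)]I$. We compare radial and general convex functions by the total variance $\operatorname{tr}V$.

A radial $\rho$, such as that of least distances estimation, has $\psi=w(|x|)x/|x|$ with $w\ge0$ nondecreasing. Then

$$V(\rho)=\frac{p\,\mathrm Ew^2}{(\mathrm Ew|s|)^2}\,I.$$

Since $|s|\le(\nu+p)/|x|$, Chebyshev's association inequality gives $\mathrm Ew|s|\le(\nu+p)\,\mathrm Ew\;\mathrm E|E_1|^{-1}$. Also $|E_1|$ is distributed as $\sqrt\nu\,\chi_p/\chi_\nu$ with independent chi variables, and $\mathrm E\chi_p^{-1}\le(p-2)^{-1/2}$ for $p\geq3$. So every radial $\rho\in\mathcal R$ satisfies

$$\operatorname{tr}V(\rho)\ge p\cdot\frac{p(p-2)}{(\nu+p)^2}\cdot\frac{\nu}{(\mathrm E\chi_\nu)^2}. \tag{5.3.1}$$

The last factor exceeds one. For Cauchy errors it equals $\pi/2$.

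Now put $\sigma_j^2=\nu+x_1^2+\dots+x_{j-1}^2$ and $y_j=x_j/\sigma_j$. Apply Lemma 3 to the bounded Lipschitz functions

$$\Phi_j=\sigma_j^{-1}\max\{-1,\min(y_j,1)\}.$$

By sign symmetry, $\mathrm E\Phi s'$ is diagonal. The variable $y_j$ is independent of $\sigma_j$ and has density proportional to $(1+y^2)^{-(\nu+j)/2}$. Moreover $\mathrm E\sigma_j^{-2}=1/(\nu+j-1)$, and $\mathrm Ey_j^2=1/(\nu+j-3)$ when $\nu+j>3$. For $\nu+j>4$, component $j$ of the limit in (3.4) therefore has variance at most

$$\frac{\mathrm Ey_j^2}{P(|y_j|<1)^2\,\mathrm E\sigma_j^{-2}}\le\frac{(\nu+j-1)(\nu+j-3)}{(\nu+j-4)^2}=1+O(1/j).$$

The remaining variances are finite and do not depend on $p$. Together with the information bound, this gives

$$\inf_{\rho\in\mathcal R}\operatorname{tr}V(\rho)=p+O(\log p). \tag{5.3.2}$$

Thus, measured by total variance, convex M-estimation approaches full efficiency as $p\to\infty$. By (5.3.1), radial convex functions cannot do so, although the errors are spherical. For Cauchy errors their limiting efficiency is at most $2/\pi$.
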